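# An Axiomatic Characterization of Fundamental Frequency for Real Almost Harmonic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Periodic signals keep a common period when they are added together or passed through a memoryless nonlinearity. We ask which definitions of fundamental frequency, or pitch, retain these properties for inharmonic signals. We consider real, continuous-time signals with finitely many spectral lines, and definitions that depend only on the normalized power spectrum. Suppose that a definition is correct for harmonic spectra containing their fundamental, is continuous near them in the optimal mass transport metric, and is preserved by mixing and by one polynomial distortion. We prove that the period it assigns is a stationary point of the autocorrelation function divided by a fixed integer $m$. Every $m$ occurs on a sufficiently short pitch range, and a sign condition selects $m=1$. All these definitions agree to first order, but not to second order, with the closest harmonic spectrum of Elvander and Jakobsson. Under a bounded sensitivity assumption and mild restrictions on the spectrum and the distortion, the first-order agreement follows without the mixing requirement.

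## I. Introduction

The partials of a stiff string or of a voiced speech sound lie near, but not on, the multiples of one frequency. Such a signal has no period, so its fundamental frequency has to be defined before it can be estimated. Elvander and Jakobsson [1], extending [2], proposed three definitions. These are based on $\ell_2$ approximation of the waveform, on the closest harmonic spectrum (CHS) in the sense of optimal mass transport (OMT), and on a model with randomly perturbed frequencies. They concluded that the three cannot be ranked objectively. The OMT view has since been used to build estimators [3]. A separate tradition reads the period from a peak of the autocorrelation function [4]–[6]. In each case, a definition is chosen first and its properties are studied afterwards.

Here, we begin with the properties. Two tones in unison sum to a tone of the same pitch, and a distorting amplifier changes the timbre of a tone but keeps its period. For an inharmonic signal, however, distortion creates combination tones with new deviations from the harmonic grid. This raises the question: can pitch be defined for inharmonic signals so that it survives mixing and distortion, and if so, in how many ways?

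Firstly, we answer this question for definitions that are functions of the spectrum of a real signal and are continuous, near the harmonic spectra, in the OMT metric of [1]. Near those spectra, the only solutions are given by the autocorrelation peaks at one period, two periods, and so on. We assume neither differentiability, nor scale equivariance, nor that the definition optimizes a criterion. It is classical that distortion acts pointwise on the autocorrelation of a Gaussian signal [7], which explains why these peaks are solutions. Our contribution is the converse. We know of no earlier characterization of pitch of this kind. The nearest in spirit are Vakman's conditions for the analytic signal [8] and the classification of monotone statistics that are additive under convolution [9].

Secondly, we compare these solutions with the definitions in [1]. All of them have the CHS pitch as their linearization. Hence, their plug-in estimators are asymptotically efficient for harmonic signals in white Gaussian noise, although the axioms do not mention noise.

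Lastly, we drop the mixing axiom. For definitions with a linear response and a bounded loss of efficiency, one suitable distortion already forces the CHS weights, provided that the first two harmonics are present.

## II. Almost harmonic signals, mixing, and distortion

Consider a real, wide-sense stationary signal

$$
x_t=\sum_{k=1}^K r_k\cos(\nu_kt+\phi_k),\qquad t\in\mathbb R,
$$

with independent uniform phases. This is the real part of the model in [1], taken in continuous time so that combination tones do not alias. With $e_\nu=(\delta_\nu+\delta_{-\nu})/2$, its normalized spectrum and autocorrelation are

$$
\Phi=\sum_k p_ke_{\nu_k},\qquad R_\Phi(t)=\sum_kp_k\cos(\nu_kt),
$$

where the power fractions $p_k$ sum to one. A constant offset is represented by a line at zero. Let $\mathcal S$ be the set of all such spectra, with $K$ arbitrary. We write $\langle V,\Phi\rangle=\int V\,d\Phi$, and $\Phi^\lambda$ for $\Phi$ with all frequencies multiplied by $\lambda$.

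We give $\mathcal S$ the metric $W$ whose square is the OMT cost with ground cost $(\nu-\nu')^2$, as in [1]. Convergence in $W$ is equivalent to convergence of $\langle V,\cdot\rangle$ for all continuous $V$ of at most quadratic growth [10]. Also, $W^2$ is jointly convex. Thus, the points within a given distance of a convex set form a convex set, and

$$
W\big((1-\epsilon)\Phi+\epsilon\Psi,\Phi\big)^2\le\epsilon W(\Psi,\Phi)^2. \tag{1}
$$

Adding independent signals gives a *mixture*, i.e., a convex combination, of their spectra. Multiplying them gives the convolution. Both operations are continuous in $W$.

**Definition 1 (Distortion).** A distortion is a polynomial $g(z)=\sum_n c_nz^n$ of degree at least two, with $c_n\ge0$ and $g(1)=1$. It acts on spectra by $g(\Phi)=\sum_nc_n\Phi^{*n}$, where $\Phi^{*0}=\delta_0$. Equivalently, $R_{g(\Phi)}=g\circ R_\Phi$.

For example, $g(z)=z^2$ describes the product of two independent copies of a signal. Alternatively, let $x_t$ be Gaussian with unit variance and spectrum $\Phi$, and let $f$ be a non-affine polynomial. By Mehler's formula, $f(x_t)$ then has normalized spectrum $g(\Phi)$, with $c_n$ proportional to the squared $n$th coefficient of $f$ in the orthonormal Hermite basis.

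Finally, fix a pitch range $I=(a,b)$, with $0<a<b<\infty$. Let $\mathcal H_\omega$ be the set of spectra supported on $\omega\mathbb Z$ that have positive mass at $\omega$, and let $\mathcal H=\bigcup_{\omega\in I}\mathcal H_\omega$.

## III. Admissible definitions of pitch

We do not require every spectrum to have a pitch, and we require continuity only near the harmonic spectra.

**Definition 2 (Admissible pitch).** A map $P:\mathcal D\to I$, with $\mathcal H\subset\mathcal D\subset\mathcal S$, is admissible if the following hold.

- **(A1) Consistency.** $P=\omega$ on $\mathcal H_\omega$, for every $\omega\in I$.
- **(A2) Stability.** $\mathcal D$ contains an open set $U\supset\mathcal H$ on which $P$ is continuous.
- **(A3) Mixing.** If two spectra in $\mathcal D$ have pitch $\omega$, so does every mixture of them that lies in $\mathcal D$.
- **(A4) Distortion.** For at least one distortion $g$, we have $P(g(\Phi))=P(\Phi)$ whenever $\Phi,g(\Phi)\in\mathcal D$.

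The candidates are as follows.

**Definition 3 (Autocorrelation pitch).** Let $m\ge1$ be an integer, let $b/a<1+1/(2m)$, and put $J=[2\pi m/b,2\pi m/a]$. Let $\mathcal D_m$ consist of the spectra for which some interior point $t$ of $J$ satisfies

$$
R_\Phi''(t)<0,\qquad |R_\Phi(s)|<R_\Phi(t)\quad\text{for all } s\in J\setminus\{t\}. \tag{2}
$$

For these spectra, define $P_m(\Phi)=2\pi m/t$.

**Proposition 1 (Existence).** *On a range as in Def. 3, $P_m$ is admissible. Each of its level sets is closed under mixtures, convolutions, and all distortions.*

*Proof.* For $\Phi\in\mathcal H_\omega$, the equality $|R_\Phi(s)|=1$ requires $s\in(\pi/\omega)\mathbb Z$. The only such point of $J$ is $2\pi m/\omega$, where $R_\Phi=1$ and $R_\Phi''<0$. This gives (A1).

Convergence in $W$ implies locally uniform convergence of $R$, $R'$, and $R''$. Hence, $\mathcal D_m$ is open and $P_m$ is continuous.

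For fixed $t$, (2) implies $R(t)>0$ and $R'(t)=0$. It is therefore preserved by convex combinations and products. It is also preserved by $g$, since $|g(R(s))|\le g(|R(s)|)<g(R(t))$ and $(g\circ R)''(t)=g'(R(t))R''(t)<0$. ∎

Our main result is that there are no other solutions.

**Proposition 2 (Characterization).** *Let $P$ be admissible. Then, there is an integer $m\ge1$ such that*

$$
R_\Phi'\!\left(\frac{2\pi m}{P(\Phi)}\right)=0\qquad\text{for every }\Phi\in\mathcal D. \tag{3}
$$

*Furthermore, for $\omega\in I$, each spectrum in $\mathcal H_\omega$ has a neighborhood on which $P=P_m$, with $P_m$ formed on a sufficiently short range containing $\omega$.*

*Proof.* Given in Appendix A. ∎

Note that (3) holds on all of $\mathcal D$, including any strongly inharmonic spectra at which $P$ is discontinuous. The integer $m$ is fixed by asking that a weak line lying above its nearest harmonic should not lower the pitch.

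**Proposition 3 (Selection of the first peak).** *Let $P$ be admissible and let $\Phi\in\mathcal H_\omega$, with $\omega\in I$. Then, $m=1$ if and only if, for every integer $k\ge1$ and every $\nu\in(k\omega,(k+\frac12)\omega)$,*

$$
P\big((1-\epsilon)\Phi+\epsilon e_\nu\big)\ge\omega\qquad\text{for all sufficiently small }\epsilon>0.
$$

*Proof.* By implicit differentiation of (3), the derivative of the left-hand side at $\epsilon=0$ is

$$
\frac{\omega^2\,\nu\sin(2\pi m\nu/\omega)}{2\pi m\int s^2\,d\Phi(s)}.
$$

For $m=1$, this is positive on the stated intervals. For $m\ge2$, it is negative at $\nu=(1+3/(4m))\omega$. ∎

## IV. Relation to the OMT-based definition

Let $\Phi=\sum_{k=1}^Kp_ke_{\nu_k}$, with all $p_k>0$ and $\nu_k$ close to $k\omega$. By [1, Prop. 5] and its proof, the transport cost to the harmonic spectra is minimized near $\omega$ at the CHS pitch

$$
\omega_c=\frac{\sum_kp_kk\nu_k}{\sum_kp_kk^2}. \tag{4}
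$$

Put $d_k=\nu_k/\omega_c-k$ and $\|d\|=\max_k|d_k|$. The normalized cost of this transport is $\omega_c^2\sum_kp_kd_k^2$.

**Proposition 4 (Expansion around the CHS).** *Let $P$ be admissible, with integer $m$. For fixed $K$, as $\nu_k\to k\omega$ with $\omega\in I$,*

$$
\frac{P(\Phi)}{\omega_c}=1+\frac{\sum_kp_kd_k^2-\frac{2\pi^2m^2}{3}\sum_kp_kk\,d_k^3}{\sum_kp_kk^2}+\mathcal O(\|d\|^4), \tag{5}
$$

*locally uniformly in the positive weights $p_k$.*

*Proof.* Let $\eta=1-\omega_c/P(\Phi)$, which tends to zero by (A1) and (A2). Equation (3) becomes

$$
\sum_kp_k(k+d_k)\sin\!\big(2\pi m[d_k-\eta(k+d_k)]\big)=0.
$$

By the implicit function theorem, $\eta$ is analytic in $(d,p)$. Its linear term in $d$ is proportional to $\sum_kp_kkd_k$, which is zero by (4). Thus, $\eta=\mathcal O(\|d\|^2)$. Expanding the sine to third order and using $P/\omega_c=1+\eta+\mathcal O(\eta^2)$ gives (5). ∎

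The CHS pitch is therefore the common linearization of all admissible definitions. It is not itself admissible, as it falls short of each of them by a second-order term proportional to the transport cost.

The other definitions in [1] are further away. The unweighted fit $\sum_kk\nu_k/\sum_kk^2$, which arises from the stochastic model, differs from (5) at first order unless the powers are equal. The $\ell_2$ pitch depends on the phases and the sample length, and so is not a function of the spectrum.

**Remark 1.** For a harmonic signal observed at $N$ samples in white Gaussian noise, the unstructured maximum likelihood estimates give $\|d\|=\mathcal O_p(N^{-3/2})$. By (5), the plug-in estimate of any admissible pitch differs from that of the CHS by $\mathcal O_p(N^{-3})$. The two have the same limit distribution, whose variance is given by the harmonic Cramér–Rao lower bound (CRLB) [1, Prop. 6 and Remark 2].

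**Remark 2.** Neither (A3) nor (A4) can be omitted from Prop. 2. The average $(P_1+P_2)/2$ satisfies (A1), (A2), and (A4), but its expansion has $5/2$ in place of $m^2$. Applying $P_1$ after a continuous spectral weighting, bounded above and away from zero, preserves (A1)–(A3) but in general changes the weights in (4).

## V. Distortion without mixing

A neighborhood in $W$ contains spectra with weak lines at arbitrary frequencies, and Prop. 2 uses this. We now give a first-order result that needs neither such lines nor the mixing axiom.

A *perturbation* of $\Phi\in\mathcal H_\omega$ is a finitely valued random pair $(k,d)$, distributed as $(-k,-d)$, such that $\omega k$ has law $\Phi$. Let $\Phi_\epsilon$ be the law of $\omega(k+\epsilon d)$. This allows each harmonic to split into several nearby lines, as happens under distortion.

**Definition 4 (Linear response).** $P$ has a linear response at $\Phi\in\mathcal H_\omega$ if there is an odd function $u_\Phi$ such that, for every perturbation, $\Phi_\epsilon\in\mathcal D$ for small $\epsilon$ and

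$$
P(\Phi_\epsilon)=\omega\big(1+\epsilon\,\mathbb E[u_\Phi(k)d]\big)+o(\epsilon).
$$

Its loss at $\Phi$ is $\mathcal L(\Phi)=\mathbb E[u_\Phi(k)^2]\,\mathbb E[k^2]$.

Under (A1), the choice $d=k$ gives $\mathbb E[u_\Phi(k)k]=1$. Hence, $\mathcal L\ge1$, with equality exactly for the CHS response $u_\Phi(k)=k/\mathbb E[k^2]$. In white noise, the frequency estimates are asymptotically uncorrelated, with variances inversely proportional to the line powers. Thus, $\mathcal L$ is the ratio of the variance of the linearized plug-in estimate to the harmonic CRLB.

**Proposition 5 (Distortion forces the CHS weights).** *Let $P$ satisfy (A1), and let it satisfy (A4) for a distortion with $g'(1)>1$. Let $\omega\in I$, and suppose that $P$ has a linear response throughout $\mathcal H_\omega$, with $\sup_{\mathcal H_\omega}\mathcal L<\infty$. Then, every $\Phi\in\mathcal H_\omega$ with lines at both $\omega$ and $2\omega$ satisfies $u_\Phi(k)=k/\mathbb E[k^2]$ almost surely, so that $\mathcal L(\Phi)=1$.*

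*Proof.* Given in Appendix B. ∎

The condition $g'(1)>1$ holds whenever $c_0=0$, for instance for a nonlinearity whose output has zero mean.

## VI. Numerical examples

### A. Two partials

Let $\Phi=(e_1+e_{2+d})/2$, with $d$ small. Then,

$$
\Phi*\Phi=\tfrac14\delta_0+\tfrac14e_{1+d}+\tfrac18e_2+\tfrac14e_{3+d}+\tfrac18e_{4+2d}.
$$

This distortion moves the lowest partial from $1$ to $1+d$. The power-weighted mean of $\nu_k/k$ over the nonzero lines moves from $1+d/4$ to $1+19d/36$. In contrast, (4) equals $1+2d/5$ for both spectra, and $P_1$ is unchanged by Prop. 1.

### B. Stiff string

Consider the string model used in [1], with $K=5$, $\nu_k=k\omega_0\sqrt{1+\beta k^2}$, $r_k=e^{-0.2(k-2.5)^2}$, and $\beta=10^{-3}$. Equation (4) gives $\omega_c\approx1.005854\,\omega_0$. The correction in (5) for $m=1$ is about $5\times10^{-6}$, or $0.01$ cent. The unweighted fit is $1.008854\,\omega_0$, about $5$ cents higher.

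## VII. Discussion

The axioms give a criterion for choosing among the definitions in [1]. If pitch is to be stable in the OMT sense and to survive mixing and distortion, then the CHS is correct to first order, and the exact definition is an autocorrelation peak. By (4) and (5), such a pitch depends on the powers of the partials. It therefore cannot also be invariant under linear filtering.

The scope of the result is limited in two ways. It concerns real signals in continuous time. Multiplication of analytic signals is a different operation, which we have not classified. Also, exact uniqueness relies on the full neighborhood in (A2). On smaller domains, where no combination tone crosses the midpoint between two harmonics, the CHS fit is itself preserved by both operations. For such domains, we claim only the first-order statement of Prop. 5.

## Appendix

### A. Proof of Proposition 2

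We show that the level sets of $P$ are bounded by hyperplanes, that (A4) imposes a functional equation on their normals, and that (A1) selects its solutions. The first step follows the principle behind identification functions in the theory of elicitation [11], [12]. The second is modeled on results about functions that operate on function spaces [13] and subalgebras of finite codimension [14], and leads to an equation of sine addition type [15]. We prove everything needed in the present setting.

All functions of frequency below are even. For a finite $F\subset[0,\infty)$, let $\mathcal S_F$ be the simplex of spectra with lines in $F$. We use the following observation, which also holds within $\mathcal S_F$.

**(O)** *Let $V\not\equiv0$, and let $\langle V,\cdot\rangle$ be nonnegative on a nonempty open set $A$ and nonpositive on a nonempty open set $A'$. Then, both inequalities are strict.*

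Indeed, if $\langle V,\Phi\rangle=0$ for some $\Phi\in A$, adding a weak line to $\Phi$ shows that $V\ge0$ everywhere. Adding a weak line to a member of $A'$ then gives $V\equiv0$. The other case is symmetric.

**Lemma 1.** *Let $B\subset U$ be open and convex, and let it contain $\Phi_\pm$ with $P(\Phi_-)<\omega<P(\Phi_+)$. There are Borel functions $V_\pm$ of at most quadratic growth such that, for $\Phi\in B$,*

$$
P(\Phi)>\omega\iff\langle V_+,\Phi\rangle>0,\qquad P(\Phi)<\omega\iff\langle V_-,\Phi\rangle<0.
$$

*If $P(\Phi)\ne\omega$, both $\langle V_\pm,\Phi\rangle$ are nonzero and have the sign of $P(\Phi)-\omega$.*

*Proof.* On each segment in $B$, the map $P$ is continuous and has convex level sets, so it is monotone. Hence, $A=B\cap\{P>\omega\}$ and $B\setminus A$ are convex. The sets $A$ and $A'=B\cap\{P<\omega\}$ are open.

Let $F$ contain the lines of $\Phi_\pm$. Finite-dimensional separation gives a nonzero $V_F$ on $F$ such that $\langle V_F,\cdot\rangle$ is nonnegative on $A\cap\mathcal S_F$ and nonpositive on $(B\setminus A)\cap\mathcal S_F$. By (O), we may normalize $\langle V_F,\Phi_+-\Phi_-\rangle=1$, and then $|\langle V_F,\Phi_\pm\rangle|\le1$.

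By (1), there is $c\in(0,1)$, independent of $F$ and $\nu$, such that mixing in $e_\nu$ with weight $c/(1+\nu^2)$ keeps $\Phi_+$ in $A$ and $\Phi_-$ in $A'$. Thus, $|V_F(\nu)|\le(1+\nu^2)/c$. Extend $V_F$ by zero. By Tychonoff's theorem, the net $(V_F)$ has a pointwise cluster point $V_+$. It inherits the bound, the normalization, and the weak inequalities on $A$ and $B\setminus A$. By (O), the inequalities are strict on $A$ and $A'$.

To prove measurability, fix $n>0$ and $s\in\mathbb R$. For small $\epsilon>0$, we have $(1-\epsilon)\Phi+\epsilon e_\nu\in B$ for all $\Phi\in[\Phi_-,\Phi_+]$ and $|\nu|<n$. Moreover, some $\Phi$ on this segment satisfies $(1-\epsilon)\langle V_+,\Phi\rangle=-\epsilon s$. For that $\Phi$ and $|\nu|<n$,

$$
V_+(\nu)>s\iff P\big((1-\epsilon)\Phi+\epsilon e_\nu\big)>\omega,
$$

which is an open condition on $\nu$. The construction of $V_-$ is symmetric. ∎

Call $\omega\in I$ *regular* if the parameters $(p,\nu_1,\nu_2,\nu_3)$ for which $p_0\delta_0+\sum_{j=1}^3p_je_{\nu_j}$ lies in $U$ and has pitch $\omega$ form a Lebesgue null set. Here, $p$ ranges over the simplex. These Borel sets are disjoint for distinct $\omega$, so all but countably many $\omega$ are regular. Write

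$$
\Theta_\omega=\tfrac12(\delta_0+e_\omega),\qquad s_\tau(\nu)=\frac{\sin\tau\nu}{\tau},\qquad s_0(\nu)=\nu.
$$

**Lemma 2.** *Let $\omega$ be regular, and let $B\subset U$ be open and convex, with $\Theta_\omega\in B$. There is a function $V=c\,s_\tau s_\sigma$, with $c\ne0$ and $\tau,\sigma\ge0$, that vanishes on $\omega\mathbb Z$ and satisfies*

$$
(P(\Phi)-\omega)\langle V,\Phi\rangle>0\qquad\text{for all }\Phi\in B\text{ with }P(\Phi)\ne\omega. \tag{6}
$$

*Such spectra $\Phi$ are dense in $B$.*

*Proof.* Since $g(\Theta_\omega)\in\mathcal H_\omega$, there is a ball $B_0\subset B$ around $\Theta_\omega$ with $g(B_0)\subset U$. Let $E$ be a nonempty open rectangle of pairs $\alpha<\omega<\beta$ in $I$ with $\Theta_\alpha,\Theta_\beta\in B_0$. In particular, Lemma 1 applies to $B$.

*Step 1: the two normals agree almost everywhere.* By Fubini's theorem, there is $(\alpha,\beta)\in E$ such that, for almost every $\nu$, the set $\{P=\omega\}$ is null in $B\cap\mathcal S_F$, where $F=\{0,\alpha,\beta,\nu\}$. The affine functions $\langle V_\pm,\cdot\rangle$ then agree in sign almost everywhere on this convex, relatively open set, and each takes both signs there. They are therefore positive multiples of each other on $\mathcal S_F$. Evaluation at $\Theta_\beta$ shows that the factor does not depend on $\nu$. After rescaling, the set $G=\{V_+=V_-\}$ has full measure and contains $0$, $\alpha$, and $\beta$.

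Choose $\Phi^\circ\in[\Theta_\alpha,\Theta_\beta]$ with $\langle V_\pm,\Phi^\circ\rangle=0$, so that $P(\Phi^\circ)=\omega$. If $\Psi\in\mathcal D$ has pitch $\omega$, then for small $\epsilon$ the mixture $(1-\epsilon)\Phi^\circ+\epsilon\Psi$ lies in $B$ and has pitch $\omega$, by (A3). Therefore,

$$
\langle V_+,\Psi\rangle\le0\le\langle V_-,\Psi\rangle\qquad\text{for all }\Psi\in\mathcal D\text{ with }P(\Psi)=\omega. \tag{7}
$$

Taking $\Psi=(1-\epsilon)\delta_0+\epsilon e_\omega$ and letting $\epsilon\to0$ gives $V_+(0)=0$. Consequently, $V_+(\rho)=2\langle V_+,\Theta_\rho\rangle>0$ for all $\rho$ slightly above $\omega$.

*Step 2: a functional equation.* For almost every $(\alpha',\beta',\rho,\nu,\nu')\in E\times(0,\infty)^3$, all integer combinations of these five numbers lie in $G$. Let $F$ consist of them and $0$. If $\Phi\in B_0\cap\mathcal S_F$ and $\langle V_+,\Phi\rangle=0$, then $P(\Phi)=\omega$. By (A4), $g(\Phi)$ also has pitch $\omega$. It is supported in $G$, so (7) gives

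$$
\langle V_+,g(\Phi)\rangle=0.
$$

This identity is polynomial in the weights of $\Phi$. It holds on an open piece of the hyperplane $\langle V_+,\Phi\rangle=0$, because $\Theta_{\alpha'}$ and $\Theta_{\beta'}$ lie in $B_0$ on opposite sides of it. It thus holds for all symmetric signed measures of mass one on $\pm F$ that annihilate $V_+$.

Apply it to $\delta_0+th$, where $h$ has mass zero and $\langle V_+,h\rangle=0$. The coefficient of $t^2$ is $\frac12g''(1)\langle V_+,h*h\rangle$, and $g''(1)>0$. By polarization,

$$
\langle V_+,h*h'\rangle=0 \tag{8}
$$

for any two such measures $h,h'$.

Fix $\alpha',\beta',\rho$, with $V_+(\rho)>0$, such that (8) holds for almost every $(\nu,\nu')$. Rescale $V_\pm$ so that $V_+(\rho)=1$. Put $w_\nu=e_\nu-\delta_0$ and

$$
Q(\nu,\nu')=\langle V_+,w_\nu*w_{\nu'}\rangle=\tfrac12V_+(\nu+\nu')+\tfrac12V_+(\nu-\nu')-V_+(\nu)-V_+(\nu').
$$

Taking $h=w_\nu-V_+(\nu)w_\rho$ and $h'=w_{\nu'}-V_+(\nu')w_\rho$ in (8) yields

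$$
V_+(\nu+\nu')+V_+(\nu-\nu')=2V_+(\nu)C(\nu')+2C(\nu)V_+(\nu'), \tag{9}
$$

where $C(\nu)=1+Q(\nu,\rho)-\frac12V_+(\nu)Q(\rho,\rho)$ is even, Borel, and locally bounded. By evenness, (9) holds almost everywhere in $\mathbb R^2$.

*Step 3: smoothness.* Integrating (9) against a test function $\varphi(\nu')$ makes the left-hand side smooth in $\nu$. If $V_+$ and $C$ are linearly independent as distributions, the integrals $\int V_+\varphi$ and $\int C\varphi$ can be prescribed freely. Both functions then agree almost everywhere with smooth functions. Otherwise, $C=\kappa V_+$ almost everywhere. Here $\kappa\ne0$, since (9) would otherwise force $V_+=0$ almost everywhere. Any $\varphi$ with $\int V_+\varphi\ne0$ then gives the same conclusion.

Denote the smooth versions by $V$ and $C$. They satisfy (9) everywhere, and $V\not\equiv0$ has at most quadratic growth.

Any spectrum can be approximated by moving its lines into the full-measure set $G'=G\cap\{V=V_+\}$. By Lemma 1 and continuity, $\langle V,\cdot\rangle$ is nonnegative on $B\cap\{P>\omega\}$ and nonpositive on $B\cap\{P<\omega\}$. Now (O) gives (6). Spectra with lines in $G'$ and $\langle V,\Phi\rangle\ne0$ are dense in $B$, and their pitch differs from $\omega$. This proves the density claim.

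Each $\Phi\in\mathcal H_\omega\cap B$ is a limit of dilates $\Phi^\lambda$ with pitch on either side of $\omega$, so $\langle V,\Phi\rangle=0$. Applying this to $\Theta_\omega$ and to $(1-\epsilon)\Theta_\omega+\epsilon e_{k\omega}$ gives $V(k\omega)=0$ for all $k\ge0$.

*Step 4: solving the equation.* Differentiating (9) two and four times in $\nu'$ at zero gives

$$
V''=C''(0)V+V''(0)C,\qquad V^{(4)}=C^{(4)}(0)V+V^{(4)}(0)C.
$$

If $V''(0)=0$, the first equation and $V(0)=V'(0)=0$ would give $V\equiv0$. We may thus eliminate $C$ to obtain $(\partial^2+t_1^2)(\partial^2+t_2^2)V=0$ for some complex $t_1,t_2$.

The even solutions vanishing at zero are the multiples of $\cos t_1\nu-\cos t_2\nu$ if $t_1^2\ne t_2^2$, and of $\nu s_{t_1}(\nu)$ otherwise. Polynomial growth forces $t_1$ and $t_2$ to be real. In both cases, $V$ has the form $c\,s_\tau s_\sigma$. ∎

**Lemma 3.** *In Lemma 2, $V$ is a positive multiple of*

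$$
V_{m,\omega}(\nu)=\nu\sin(2\pi m\nu/\omega),
$$

*for an integer $m=m(\omega)\ge1$ that does not depend on $B$.*

*Proof.* Let $\tilde B$ be another set as in Lemma 2, with function $\tilde V$. By (6), density, and continuity, $\langle V,\Phi\rangle\langle\tilde V,\Phi\rangle\ge0$ on $B\cap\tilde B$. Taking $\Phi=(1-\epsilon)\Theta_\omega+\epsilon\Psi$ gives

$$
\langle V,\Psi\rangle\langle\tilde V,\Psi\rangle\ge0\qquad\text{for all }\Psi\in\mathcal S. \tag{10}
$$

Given any $\Phi\in\mathcal H_\omega$, let $\tilde B\subset U$ be an open convex neighborhood of the compact segment $[\Theta_\omega,\Phi]\subset\mathcal H_\omega$. Then, (A1), (6), and (10) give

$$
(\lambda-1)\langle V,\Phi^\lambda\rangle\ge0\qquad\text{for }\lambda\text{ near }1. \tag{11}
$$

Differentiating at $\lambda=1$ yields $\int\nu V'(\nu)\,d\Phi\ge0$. With $\Phi=\epsilon e_\omega+(1-\epsilon)e_{k\omega}$ and $\epsilon\to0$, we obtain $V'(k\omega)\ge0$ for every $k\ge1$.

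Since $V(\omega)=0$, we may assume that $\tau=\pi j/\omega$ for an integer $j\ge1$. Then,

$$
V'(k\omega)=c(-1)^{jk}s_\sigma(k\omega).
$$

Suppose that $\sigma>0$, and put $\theta=\sigma\omega+\pi j$. Then, $c\sin k\theta\ge0$ for all $k\geq 1$. This forces $\theta\in\pi\mathbb Z$, as otherwise these nonnegative terms would have bounded partial sums without tending to zero. But then $V$ has a zero of order exactly two at $\omega$, which contradicts (11) for $\Phi=e_\omega$.

Hence, $\sigma=0$. The case $k=2$ gives $c>0$, and the case $k=1$ shows that $j=2m$ is even. Finally, (10) with $\Psi=e_\nu$ and the orthogonality of distinct sines show that $V$ and $\tilde V$ have the same $m$. ∎

We now complete the proof of the proposition. Fix $\omega_0\in I$, a ball $B\subset U$ around $\Theta_{\omega_0}$, and an open interval $I_0\subset I$ containing $\omega_0$ such that $\Theta_\omega\in B$ for all $\omega\in I_0$. For regular $\omega\in I_0$, (6) and Lemma 3 give

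$$
\Phi\in B,\quad\langle V_{m(\omega),\omega},\Phi\rangle=0\quad\Longrightarrow\quad P(\Phi)=\omega. \tag{12}
$$

*The integer is constant.* We have $\langle V_{m,\omega},\Theta_{\omega'}\rangle=0$ for $\omega'=\omega(1\pm1/(2m))$. By (12), neither of these points lies in $I_0$ when $m=m(\omega)$. Thus, $m(\omega)\le b/|I_0|$ for regular $\omega\in I_0$.

Let $m\ne m'$. Every nonzero linear combination of $V_{m,\omega_0}$ and $V_{m',\omega_0}$ takes both signs. The origin is therefore interior to the convex hull of the points $(V_{m,\omega_0}(\nu),V_{m',\omega_0}(\nu))$, with $\nu$ in some finite set $F$. Fix $\epsilon>0$ so that $\Psi_\nu=(1-\epsilon)\Theta_{\omega_0}+\epsilon e_\nu$ lies in $B$ for all $\nu\in F$. For all $\omega,\omega'$ close to $\omega_0$, the origin still lies in the convex hull of

$$
\big(\langle V_{m,\omega},\Psi_\nu\rangle,\ \langle V_{m',\omega'},\Psi_\nu\rangle\big),\qquad\nu\in F.
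$$

Some $\Phi\in B$ thus annihilates both $V_{m,\omega}$ and $V_{m',\omega'}$. If $\omega,\omega'$ were regular with $m(\omega)=m$ and $m(\omega')=m'$, then (12) would give $\omega=P(\Phi)=\omega'$, contradicting $m\ne m'$.

Only finitely many pairs $(m,m')$ are possible, so $m(\cdot)$ is constant on the regular points near $\omega_0$. As these points are dense and $I$ is connected, it takes one value $m$ throughout.

*The exceptional pitches.* With this $m$, (12) holds for every $\omega\in I_0$. Indeed, if $\Phi\in B$ and $\langle V_{m,\omega},\Phi\rangle=0$, then $\langle V_{m,\lambda\omega},\Phi^\lambda\rangle=0$. Thus, $P(\Phi^\lambda)=\lambda\omega$ whenever $\lambda$ is near one and $\lambda\omega$ is regular. Now let $\lambda\to1$.

*Conclusion.* Let $\Psi\in\mathcal D$ have pitch $\omega_0$. For small $\epsilon$, the spectrum $\Phi=(1-\epsilon)\Theta_{\omega_0}+\epsilon\Psi$ lies in $B$ and has pitch $\omega_0$, by (A3). The function $\omega\mapsto\langle V_{m,\omega},\Theta_{\omega_0}\rangle$ changes sign at $\omega_0$. Hence, for small $\epsilon$, the function $\omega\mapsto\langle V_{m,\omega},\Phi\rangle$ has a zero in $I_0$. By (12), this zero is $\omega_0$. Therefore,

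$$
0=\langle V_{m,\omega_0},\Phi\rangle=\epsilon\langle V_{m,\omega_0},\Psi\rangle=-\epsilon R_\Psi'(2\pi m/\omega_0).
$$

As $\omega_0$ was arbitrary, this proves (3).

For all $\Phi$ near a given member of $\mathcal H_\omega$, we have $R_\Phi''<0$ on a fixed interval around $2\pi m/\omega$. By continuity, both $2\pi m/P(\Phi)$ and $2\pi m/P_m(\Phi)$ lie in this interval. Both are zeros of $R_\Phi'$, so they coincide. ∎

### B. Proof of Proposition 5

The idea is that expectations conditioned on a long sum become linear, as in [16]. We derive the required estimate directly.

Let $h(k)=u_\Phi(k)-k/\mathbb E[k^2]$. This function is odd, $\mathbb E[h(k)k]=0$, and $\mathbb E[u_\Phi h]=\mathbb E[h^2]$. For independent copies $k_i$ of $k$, put

$$
X_j=\sum_{i\le j}k_i,\qquad Y_j=\sum_{i\le j}h(k_i),\qquad M_j=\mathbb E[Y_j\mid X_j].
$$

Let $\chi(\theta)=\mathbb Ee^{i\theta k}$ and $\psi(\theta)=\mathbb E[h(k)e^{i\theta k}]$. Since $k$ takes the values $1$ and $2$, we have $|\chi(\theta)|\le e^{-c\theta^2}$ on $[-\pi,\pi]$ for some $c>0$. The properties of $h$ give $\psi(\theta)=\mathcal O(|\theta|^3)$. Hence, uniformly in the integer $s$,

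$$
\big|\mathbb E[Y_j\mathbf 1_{X_j=s}]\big|\le\frac j{2\pi}\int_{-\pi}^{\pi}|\psi|\,|\chi|^{j-1}d\theta=\mathcal O(1/j).
$$

As $X_j$ takes $\mathcal O(j)$ values, $\mathbb E|M_j|=\mathcal O(1)$. Also, $\mathbb EM_j^4\le\mathbb EY_j^4=\mathcal O(j^2)$. By Hölder's inequality, there is a constant $C_0$ such that

$$
\mathbb EM_j^2\le(\mathbb E|M_j|)^{2/3}(\mathbb EM_j^4)^{1/3}\le C_0j^{2/3}\qquad\text{for all }j\ge0. \tag{13}
$$

Let $g_n$ be the $n$-fold composition of $g$. Let $Z$, independent of the $k_i$, have probability generating function $g_n$, so that $\mathbb EZ=g'(1)^n$. Every $X_j$ with $j\ge1$ takes the value $1$ with positive probability, so $g_n(\Phi)\in\mathcal H_\omega$ for all $n$.

For the perturbation $(k,h(k))$ of $\Phi$, the spectrum $g_n(\Phi_\epsilon)$ is the law of $\omega(X_Z+\epsilon Y_Z)$. For fixed $n$ and small $\epsilon$, all intermediate iterates lie in $\mathcal D$, by Def. 4. Applying (A4) $n$ times and differentiating at $\epsilon=0$ gives

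$$
\mathbb E[h^2]=\mathbb E\big[u_{g_n(\Phi)}(X_Z)Y_Z\big]=\mathbb E\big[u_{g_n(\Phi)}(X_Z)M_Z\big].
$$

Since $\mathbb EX_Z^2=\mathbb EZ\,\mathbb E[k^2]$, the Cauchy–Schwarz inequality, (13), and Jensen's inequality yield

$$
(\mathbb E[h^2])^2\le\frac{\mathcal L(g_n(\Phi))}{\mathbb EZ\,\mathbb E[k^2]}\,C_0(\mathbb EZ)^{2/3}\le\frac{C_0\sup_{\mathcal H_\omega}\mathcal L}{\mathbb E[k^2]}\,g'(1)^{-n/3}.
$$

Letting $n\to\infty$ gives $h(k)=0$ almost surely. ∎
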